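\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\G}{\mathsf{G}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\U}{\mathbin{\mathsf{U}}}
\newcommand{\var}{\mathcal{V}}
\newcommand{\cl}{\mathcal{C}}
\newcommand{\true}{\mathit{true}}
\newcommand{\false}{\mathit{false}}
\newcommand{\trend}[1]{\langle #1\rangle}
\newcommand{\ini}{\phi^{\mathit{init}}}
\newcommand{\inv}{\phi^{\mathit{inv}}}

\begin{document}

\title{A Strictly Monotone Weakness Measure\\ for All LTL Formulae}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Choosing among the assumptions that repair a specification requires a way to rank them by weakness. Cavezza, Alrajeh and Gy\"orgy rank GR(1) formulae by Hausdorff dimension, and prove that a strictly weaker invariant has a strictly larger dimension provided that it is strongly connected. We define a totally ordered refinement of Hausdorff dimension that increases strictly along every strict implication between LTL formulae. It needs neither connectedness nor any syntactic restriction. The measure is the non-oscillating part of the number of lassos that satisfy the formula. It is additive and has no tunable parameter. Comparing two formulae is PSPACE-complete, like implication, and uses no determinization. We also show that the three weakness axioms of Cavezza et al.\ are inconsistent as formally stated, and that a second measure satisfies all three once the prefix-counting axiom is amended. Comparison under this measure is PSPACE-complete for GR(1) and EXPSPACE-complete for LTL, and both lower bounds hold for every measure that satisfies the amended axioms.
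\end{abstract}

\section{Introduction}

An unrealizable specification can often be repaired by assuming more about the environment. There are usually many repairs, and one would like the one that constrains the environment least. Implication leaves many pairs of candidates unordered. A \emph{weakness measure} should order those pairs too, without losing any distinction that implication makes.

Cavezza, Alrajeh and Gy\"orgy~\cite{CAG18} proposed such a measure for generalized reactivity (GR(1)) formulae, based on Hausdorff dimension. Their main theorem concerns two satisfiable invariants: if the first strictly implies the second, and the second is strongly connected, then the first has smaller dimension~\cite[Thm.~2]{CAG18}. They show that connectedness cannot be omitted. To handle fairness they add a second dimension, that of the behaviours which the fairness conditions exclude. The resulting pair still misses simple distinctions: it gives $\G\F a$ and $\G\F a\land\G\F b$ the same value. They also identify the need for deterministic automata as the main limitation of their algorithm.

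In this paper we obtain strict monotonicity for all of linear temporal logic (LTL), and indeed for all regular $\omega$-languages. We count the models $uv^\omega$ of a formula with $|u|=k$ and $|v|=n$. For large $k$ and $n$ this count is an exponential polynomial, and our measure $\Lambda$ is what remains after its oscillating terms are deleted. Over the variables $a,b$, for instance,
\[
\Lambda(\G\F a\land\G\F b)=4^k(4^n-2\cdot2^n+1)\;<\;4^k(4^n-2^n)=\Lambda(\G\F a).
\]
We prove the following.
\begin{itemize}
\item $\Lambda$ is totally ordered, additive and strictly monotone. It determines both the entropy and the Hausdorff dimension, and it refines the ordering by dimension (Theorem~\ref{thm:main}). It also preserves the comparisons made by the second dimension of~\cite{CAG18} between formulae with the same initial condition and invariant (Corollary~\ref{cor:pairs}).
\item No measure satisfies the three axioms of~\cite{CAG18} as formally stated (Proposition~\ref{prop:conflict}). A measure $\Pi$ built from $\Lambda$ satisfies them on all of LTL once the prefix-counting axiom is waived in one case: the counts are eventually equal and the formula required to be weaker is not a safety formula (Theorem~\ref{thm:axioms}).
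\item Comparison under $\Lambda$ is PSPACE-complete and takes single exponential time. Comparison under $\Pi$ is PSPACE-complete for GR(1) and EXPSPACE-complete for LTL. The lower bounds follow from the axioms alone (Theorems~\ref{thm:upper} and~\ref{thm:lower}).
\end{itemize}

Sec.~\ref{sec:related} reviews earlier work and Sec.~\ref{sec:prelim} fixes notation. Sec.~\ref{sec:problem} examines the axioms. Sec.~\ref{sec:measure} defines the measures and proves the results, and Sec.~\ref{sec:eval} works through examples. Sec.~\ref{sec:conclusion} concludes. Two algorithmic lemmas are proved in the appendix.

\section{Related Work}
\label{sec:related}

The closest work is~\cite{CAG18} and its journal version~\cite{CAG21}. In its later form, as summarized in~\cite{GAU26}, that measure is a triple consisting of an entropy, a Hausdorff dimension and the dimension of the fairness complement. The triple also ties the two formulae displayed above, and so would the addition of Hausdorff measure suggested in~\cite{CAG18}. Entropy was applied to LTL by Asarin et al.~\cite{Asarin14}. The dimension of regular $\omega$-languages was studied by Merzenich and Staiger~\cite{MS94,Staiger98}, and Block Gorman and Schulz~\cite{BGS22} express it through the cycle languages of a B\"uchi automaton.

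Counting lassos is an established idea. The lassos of a regular $\omega$-language form a regular language of finite words~\cite{CNP93}. Torfah and Zimmermann~\cite{TZ14} determine the complexity of counting the lassos of a given length that satisfy an LTL formula. Our Lemma~\ref{lem:tableau} is a matrix form of the subformula labelling that they use, which goes back to the standard tableau~\cite{VW94}. Brizzio et al.~\cite{Brizzio23} guide specification repair by estimates of bounded counts. Finkbeiner and Torfah~\cite{FT17} study the limiting proportion of satisfying lassos. Neither a count at a fixed bound nor this limit is strictly monotone.

Additive sizes that admit infinitesimal differences, so that a proper subset is always smaller, appear in the numerosities of Benci and Di Nasso~\cite{BN03}. For regular $\omega$-languages strict monotonicity alone is easy: give all lassos summable positive weights. Such a measure, however, must disagree with Hausdorff dimension (Proposition~\ref{prop:conflict}). Our contribution is to obtain strictness and additivity together with agreement with dimension, in the complexity class of implication.

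\section{Preliminaries}
\label{sec:prelim}

\textbf{Languages and Automata.}
Let $\Sigma$ be an alphabet with $r\ge2$ letters. For $L\subseteq\Sigma^\omega$, we write $A(L)$ for the set of finite prefixes of its words and $A_n(L)$ for those of length $n$. The \emph{closure} $\cl(L)$ consists of the $\omega$-words all of whose prefixes lie in $A(L)$. We call $L$ \emph{closed}, or a safety language, if $L=\cl(L)$. Regular $\omega$-languages are those accepted by nondeterministic B\"uchi automata (NBAs), or equivalently by deterministic Muller automata (DMAs). They are closed under Boolean operations and under $\cl$.

The \emph{entropy} of $L$ is $H(L)=\limsup_n\frac1n\log_r\#A_n(L)$. About the Hausdorff dimension $\dim L$ we need only the following result~\cite{MS94,Staiger98}, which is Eq.~(2) of~\cite{CAG18}. Fix a DMA for $L\neq\emptyset$. An \emph{accepting loop} is the set $Z$ of states visited infinitely often by the run on some word of $L$. Let $M_Z$ be the matrix whose entry $(q,q')$, for $q,q'\in Z$, counts the letters leading from $q$ to $q'$. It is irreducible. With $\rho$ denoting spectral radius,
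\begin{equation}\label{eq:dim}
r^{\dim L}=\max\{\rho(M_Z): Z\text{ is an accepting loop}\}.
\end{equation}
We set $H(\emptyset)=\dim\emptyset=-\infty$.

\medskip\noindent
\textbf{Linear Temporal Logic and GR(1).}
LTL formulae over a finite nonempty set $\var$ of variables use Boolean connectives and the operators $\X,\U,\F,\G$. A formula $\phi$ defines a regular $\omega$-language $L(\phi)$ over $\Sigma=2^\var$, and we apply functions of languages to formulae accordingly. Satisfiability is PSPACE-complete~\cite{SC85}. A \emph{GR(1) conjunction} has the form
\[
\phi=\ini\land\inv\land\bigwedge\nolimits_{i=1}^{\ell}\G\F B_i .
\]
Here $\ini$ and the $B_i$ are Boolean expressions over $\var$, and the invariant $\inv$ is $\G B$ for a Boolean expression $B$ over $\var\cup\X\var$. A \emph{GR(1) formula} is such a conjunction or an implication between two of them. The measure of~\cite{CAG18} assigns to a conjunction the pair $d_1(\phi)=\dim\phi$ and $d_2(\phi)=\dim\phi^c$, where $\phi^c=\ini\land\inv\land\neg\phi$. Larger $d_1$ means weaker, and for equal $d_1$, smaller $d_2$ means weaker.

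\medskip\noindent
\textbf{Exponential Polynomials and Trends.}
A \emph{representation} of a function $f(k,n)$, for $k\ge0$ and $n\ge1$, is an identity
\[
f(k,n)=\mathbf a\,S^k\,C\,T^n\,\mathbf b
\]
with integer matrices $S,C,T$, an integer row $\mathbf a$ and an integer column $\mathbf b$. It has \emph{size} $s$ if all dimensions and all bit lengths of entries are at most $s$. Block-diagonal matrices give representations of sums and differences. A sequence $f(n)$ is treated as a function that does not depend on $k$.

We say \emph{eventually} to mean whenever both $k$ and $n$ exceed some constant. By the Jordan normal form, a function with a representation is eventually equal to a finite complex linear combination of monomials
\[
n^j\beta^n\,k^i\alpha^k\qquad(\alpha,\beta\in\mathbb C\setminus\{0\},\ \ i,j\ge0).
\]
This \emph{expansion} is unique, because the sequences $n^j\beta^n$ are linearly independent on every tail of the integers.

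\begin{definition}[Trend]
The \emph{trend} $\trend f$ is the sum of those terms of the expansion of $f$ in which $\alpha$ and $\beta$ are both positive reals. A real linear combination of such monomials is \emph{positive} if it is nonzero and the term with lexicographically greatest $(\beta,j,\alpha,i)$ has a positive coefficient. We write $g<g'$ if $g'-g$ is positive.
\end{definition}

The coefficients of a trend are real, by uniqueness and complex conjugation. The map $f\mapsto\trend f$ is additive, and $<$ is a total order compatible with addition. It compares two trends by letting $n$ grow first and $k$ afterwards.

\section{Problem Statement}
\label{sec:problem}

A \emph{weakness measure} $d$ maps the formulae over each $\var$ into a totally ordered set. The requirements of~\cite{CAG18} are the following, where $L_i=L(\phi_i)$.

\medskip\noindent\textbf{Axiom 1.}
\emph{If $L_1\subseteq L_2$, then $d(\phi_1)\le d(\phi_2)$.}

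\smallskip\noindent\textbf{Axiom 2.}
\emph{If $\#A_n(L_1)\le\#A_n(L_2)$ for all large $n$, then $d(\phi_1)\le d(\phi_2)$.}

\smallskip\noindent\textbf{Axiom 3.}
\emph{If $L_1\subsetneq L_2$, then $d(\phi_1)<d(\phi_2)$.}

\medskip
We say that $d$ \emph{refines dimension} if $\dim L_1<\dim L_2$ implies $d(\phi_1)<d(\phi_2)$. It is \emph{additive} if $d(\phi_1\lor\phi_2)=d(\phi_1)+d(\phi_2)$ whenever $L_1\cap L_2=\emptyset$. Some combinations of these properties are impossible.

\begin{proposition}\label{prop:conflict}
(i) No measure satisfies Axioms 2 and 3. (ii) No measure satisfies Axiom 2 and refines dimension. (iii) No additive real-valued measure satisfies Axiom 3 and refines dimension.
\end{proposition}
\begin{proof}
(i) The formulae $\true$ and $\G\F a$ have the same prefixes. Axiom~2 gives $d(\true)\le d(\G\F a)$, contrary to Axiom~3.

(ii) Over $\{a,b\}$, the formula $\G a$ has $2^n$ prefixes of length $n$ and dimension $1/2$. The formula $\F\G(a\land b)$ has $4^n$ prefixes and dimension $0$.

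(iii) Additivity and Axiom~3 give $d(\G a)>d(\false)=0$. Over $\{a\}$, the formula $\G a$ has dimension $0$, and $\true$ splits into $2^t$ formulae of dimension $1$ according to the first $t$ letters. So $d(\true)>2^td(\G a)$ for every $t$, which is impossible. \qed
\end{proof}

The conflict in (i) arises between every non-closed language and its closure. We therefore amend Axiom~2.

\medskip\noindent\textbf{Axiom 2$'$.}
\emph{Suppose that $\#A_n(L_1)\le\#A_n(L_2)$ for all large $n$.
(a) If the inequality is strict infinitely often, then $d(\phi_1)<d(\phi_2)$.
(b) If $L_2$ is closed, then $d(\phi_1)\le d(\phi_2)$.}

\medskip
This omits only those instances of Axiom~2 in which the counts are eventually equal and $L_2$ is not closed. In case (a) it demands more than Axiom~2. The example in (ii) applies to Axiom~2$'$ as well, so there are two separate goals. One is a measure that satisfies Axioms 1 and 3 and refines dimension. The other is a measure that satisfies Axioms 1, 2$'$ and 3. We achieve both.

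\section{Weakness Measure of LTL Formulae}
\label{sec:measure}

\subsection{Lasso Counts}

For $k\ge0$ and $n\ge1$, the \emph{lasso count} of $L$ is
\[
N_L(k,n)=\#\{(u,v)\in\Sigma^k\times\Sigma^n: uv^\omega\in L\}.
\]
It is nondecreasing in $k$, since $u(\sigma v)^\omega=u\sigma(v\sigma)^\omega$ for every letter $\sigma$. The first lemma is a counting form of~\cite{Buchi62,CNP93}.

\begin{lemma}\label{lem:monoid}
Let $h$ be a morphism from $\Sigma^*$ to a finite monoid $\mathcal M$ such that, for nonempty $v$, the pair $(h(u),h(v))$ determines whether $uv^\omega\in L$. Then $N_L$ has a representation with matrices indexed by $\mathcal M$ and entries in $\{0,\dots,r\}$. If $L$ has an NBA with $t$ states, one can take $\#\mathcal M=3^{t^2}$.
\end{lemma}
\begin{proof}
Let $D_{x,y}$ count the letters $\sigma$ with $x\,h(\sigma)=y$, and let $\mathbf e$ be the indicator row of the identity. Then $(\mathbf eD^k)_x$ counts the words of length $k$ with image $x$. Let $C_{x,y}\in\{0,1\}$ indicate whether lassos with images $(x,y)$ belong to $L$; its value is immaterial if there are no such lassos. Then $N_L(k,n)=\mathbf eD^kC(D^\top)^n\mathbf e^\top$.

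For an NBA, let $h(u)$ record one of three outcomes for each ordered pair of states: $u$ labels no path between them, some such path enters an accepting state, or there are paths but none does. These tables compose under concatenation, and $h(u)$ and $h(v)$ determine whether $uv^\omega$ has an accepting run. \qed
\end{proof}

For an eventually nonnegative function $f$, define the growth rates
\[
\beta(f)=\limsup_{k\to\infty}\limsup_{n\to\infty}f(k,n)^{1/n},\qquad
\alpha(f)=\limsup_{n\to\infty}\limsup_{k\to\infty}f(k,n)^{1/k}.
\]
Keeping the lengths of $u$ and $v$ apart separates dimension from entropy.

\begin{lemma}\label{lem:growth}
If $L$ is regular and nonempty, then $\beta(N_L)=r^{\dim L}$ and $\alpha(N_L)=r^{H(L)}$. In particular, $N_L$ is not eventually zero.
\end{lemma}
\begin{proof}
Fix a DMA for $L$. If $uv^\omega\in L$, then a sufficiently late copy of $v$ is read inside an accepting loop. Hence $N_L(k,n)\le r^k\sum_Z\mathbf 1^\top M_Z^n\mathbf 1$, and \eqref{eq:dim} gives $\beta(N_L)\le r^{\dim L}$.

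Conversely, let $Z$ attain the maximum in \eqref{eq:dim}, and let $u$ lead from the initial state to some $q\in Z$. Let $z$ label a nonempty closed walk at $q$ that visits exactly the states of $Z$. Then $u(zy)^\omega\in L$ whenever $y$ labels a closed walk at $q$ inside $Z$. By determinism, distinct walks have distinct labels. Thus
\[
N_L(k,|z|+t)\ge(M_Z^t)_{q,q}\qquad\text{for all }k\ge|u|,\ t\ge0.
\]
By the Perron--Frobenius theorem, $\limsup_t((M_Z^t)_{q,q})^{1/t}=\rho(M_Z)$. This proves the first equality.

The bound $N_L(k,n)\le r^n\#A_k(L)$ gives $\alpha(N_L)\le r^{H(L)}$. For each state from which some word is accepted, choose a lasso $(u,v)$ accepted from that state. By unrolling and repeating $v$, we may assume that all these lassos have the same lengths $|u|=c$ and $|v|=p$. Extend each word of $A_k(L)$ by the lasso of the state that it reaches. This shows that $N_L(k+c,n)\ge\#A_k(L)$ for every multiple $n$ of $p$, and the second equality follows. \qed
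\end{proof}

\subsection{Strict Monotonicity}

Lasso counts may oscillate, so eventual inequality does not order them totally. Trends are totally ordered, but we must check that passing to the trend cannot erase a nonnegative difference. The one-variable case of the next lemma is the classical fact that a nonnegative recurrence sequence has a positive dominant root unless it is eventually zero (see~\cite[Ch.~8]{BR11}).

\begin{lemma}\label{lem:positive}
Let $f$ have a representation, be eventually nonnegative, and not be eventually zero. Then $\trend f>0$. Moreover, the largest $\beta$ occurring in $\trend f$ is $\beta(f)$, and the largest $\alpha$ is $\alpha(f)$.
\end{lemma}
\begin{proof}
First consider an eventually nonnegative finite sum $g(n)=\sum c_{\lambda,t}n^t\lambda^n$. Let $\gamma>0$ and $j$ be such that $(|\lambda|,t)\le(\gamma,j)$ lexicographically for all its terms. Then
\[
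\bar g(n):=\frac{g(n)}{n^j\gamma^n}=\sum_{|\lambda|=\gamma}c_{\lambda,j}(\lambda/\gamma)^n+o(1).
\]
For $|\lambda|=\gamma$, the Ces\`aro means of $\bar g(n)(\gamma/\lambda)^n$ therefore converge to $c_{\lambda,j}$. Since $\bar g$ is eventually nonnegative, $c_{\gamma,j}$ is real and
\begin{equation}\label{eq:dominate}
|c_{\lambda,j}|\le c_{\gamma,j}\qquad\text{whenever }|\lambda|=\gamma.
\end{equation}
Also, $\bar g$ is bounded and has mean $c_{\gamma,j}$. Hence
\begin{equation}\label{eq:rate}
\limsup_n g(n)^{1/n}\le\gamma,\quad\text{with equality if }c_{\gamma,j}>0.
\end{equation}
If $g\ne0$, choose $(\gamma,j)$ as the greatest pair $(|\lambda|,t)$ that occurs. Then \eqref{eq:dominate} gives $c_{\gamma,j}>0$, so $\trend g>0$.

Now write the expansion of $f$ as $\sum c_{\lambda,t}(k)\,n^t\lambda^n$, where each $c_{\lambda,t}$ is an exponential polynomial in $k$. Let $(\gamma,j)$ be the greatest pair $(|\lambda|,t)$ for which $c_{\lambda,t}$ is not identically zero. For each large $k$, inequality \eqref{eq:dominate} gives $|c_{\lambda,j}(k)|\le c_{\gamma,j}(k)$ whenever $|\lambda|=\gamma$. So $c_{\gamma,j}(k)$ is eventually nonnegative, and it is positive for infinitely many $k$.

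By the one-variable case, $c_{\gamma,j}$ has a positive trend. This trend is the coefficient of $n^j\gamma^n$ in $\trend f$, and no term of $\trend f$ has a greater base and degree in $n$ in the lexicographic order. Hence $\trend f>0$, and its largest $\beta$ is $\gamma$. Applying \eqref{eq:rate} for each large $k$ gives $\beta(f)=\gamma$. The statement about $\alpha$ follows by exchanging $k$ and $n$. \qed
\end{proof}

\begin{definition}[Lasso weakness]
The \emph{lasso weakness} of a regular $\omega$-language $L$ is $\Lambda(L)=\trend{N_L}$.
\end{definition}

\begin{theorem}\label{thm:main}
Let $L,L_1,L_2$ be regular $\omega$-languages over the same alphabet.
\begin{enumerate}
\item[(i)] If $L_1\cap L_2=\emptyset$, then $\Lambda(L_1\cup L_2)=\Lambda(L_1)+\Lambda(L_2)$.
\item[(ii)] If $L_1\subsetneq L_2$, then $\Lambda(L_1)<\Lambda(L_2)$.
\item[(iii)] If $L\neq\emptyset$, the largest $\beta$ in $\Lambda(L)$ is $r^{\dim L}$ and the largest $\alpha$ is $r^{H(L)}$.
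\item[(iv)] If $\dim L_1<\dim L_2$, then $\Lambda(L_1)<\Lambda(L_2)$.
\item[(v)] If $N_{L_1}\le N_{L_2}$ eventually, then $\Lambda(L_1)\le\Lambda(L_2)$, with equality only if $N_{L_1}=N_{L_2}$ eventually.
\end{enumerate}
In particular, $\Lambda$ satisfies Axioms 1 and 3 on all LTL formulae.
\end{theorem}
\begin{proof}
Lasso counts and trends are both additive, which gives (i). Lemmas~\ref{lem:growth} and~\ref{lem:positive} give (iii), and show that $\Lambda(L)>0$ for every nonempty regular $L$. If $L_1\subsetneq L_2$, then $L_2\setminus L_1$ is regular and nonempty, so
\[
\Lambda(L_2)-\Lambda(L_1)=\Lambda(L_2\setminus L_1)>0.
\]
This is (ii). In (iv), the leading term of $\Lambda(L_2)$ has a positive coefficient, and by (iii) its $\beta$ exceeds every $\beta$ in $\Lambda(L_1)$. For (v), apply Lemma~\ref{lem:positive} to $N_{L_2}-N_{L_1}$. \qed
\end{proof}

\begin{remark}
Permuting the letters leaves $\Lambda$ unchanged, so renaming or negating variables does too. Adding an unused variable multiplies $\Lambda$ by $2^k2^n$, which preserves all comparisons. Negation reverses the order, since $\Lambda(\neg\phi)=r^{k+n}-\Lambda(\phi)$.
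\end{remark}

\subsection{Relation to Dimension Pairs}

Because $\Lambda$ is additive, fairness needs no separate component.

\begin{corollary}\label{cor:pairs}
Let $\phi_1,\phi_2$ be GR(1) conjunctions. Suppose that $d_1(\phi_1)<d_1(\phi_2)$, or that they have the same initial condition and invariant and $d_2(\phi_1)>d_2(\phi_2)$. Then $\Lambda(\phi_1)<\Lambda(\phi_2)$.
\end{corollary}
\begin{proof}
The first case is Theorem~\ref{thm:main}(iv). In the second case, (iv) gives $\Lambda(\phi_1^c)>\Lambda(\phi_2^c)$, and (i) gives $\Lambda(\phi_i)=\Lambda(\ini\land\inv)-\Lambda(\phi_i^c)$. \qed
\end{proof}

For different invariants, the comparison by $d_2$ is offered in~\cite{CAG18} as a heuristic. No measure satisfying Axiom~1 can follow it in every case.

\begin{example}
Over $\{a,b\}$, the formulae $\G a\land\G\F b$ and $\G(a\leftrightarrow\X a)\land\G\F(a\land b)$ are equivalent. The first has $d_2=0$. The second has $d_2=1/2$, because its fairness condition excludes all models of $\G\neg a$.
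\end{example}

\subsection{Prefix Counts}

We now turn to Axiom~2$'$. Following the design of the pair $(d_1,d_2)$, we first measure a safety language and then what is removed from it. Using the closure in place of the written invariant makes the result independent of syntax. The sequence $\#A_n(L)$ has a representation because $A(L)$ is regular.

\begin{definition}[Prefix weakness]
The \emph{prefix weakness} of a regular $\omega$-language $L$ is the pair
\[
\Pi(L)=\bigl(\trend{\#A_n(L)},\ -\Lambda(\cl(L)\setminus L)\bigr).
\]
Pairs are ordered lexicographically.
\end{definition}

\begin{theorem}\label{thm:axioms}
$\Pi$ satisfies Axioms 1, 2$'$ and 3 on all regular $\omega$-languages. Moreover, $H(L_1)<H(L_2)$ implies $\Pi(L_1)<\Pi(L_2)$.
\end{theorem}
\begin{proof}
Let $g(n)=\#A_n(L_2)-\#A_n(L_1)$, and suppose that $g$ is eventually nonnegative. If $g$ is not eventually zero, Lemma~\ref{lem:positive} gives $\trend g>0$, so $\Pi(L_1)<\Pi(L_2)$. Otherwise the first components agree. If in addition $L_2$ is closed, its second component is $0$, which is the largest possible value. This proves Axiom~2$'$.

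Suppose that $L_1\subsetneq L_2$. If some word lies in $A(L_2)\setminus A(L_1)$, it has extensions of every greater length in that set, and Axiom~2$'$(a) applies. Otherwise the two languages have the same prefixes, hence the same first component and the same closure $K$. Then $K\setminus L_2\subsetneq K\setminus L_1$, and Theorem~\ref{thm:main}(ii) gives $\Pi(L_1)<\Pi(L_2)$. This proves Axiom~3. Axiom~1 follows, since $\Pi$ depends only on the language.

Finally, for $L\ne\emptyset$, Lemma~\ref{lem:positive} shows that $\trend{\#A_n(L)}$ is positive with largest base $r^{H(L)}$. This gives the last claim. \qed
\end{proof}

\subsection{Computing the Measures}

The algorithms rest on two lemmas, proved in Appendices~\ref{app:tableau} and~\ref{app:sign}. The first reads a representation directly from the nondeterministic tableau of a formula. The second compares trends exactly. We write $m$ for the length of the input, including the list $\var$.

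\begin{lemma}\label{lem:tableau}
For an LTL formula $\phi$, the function $N_{L(\phi)}$ has a representation of size $2^{O(m)}$. Each entry can be computed in time polynomial in $m$.
\end{lemma}

\begin{lemma}\label{lem:sign}
Given a representation of $f$ of size $s$, deciding whether $\trend f>0$ is in NC. In particular, it can be done in time $s^{O(1)}$, and it can be done in space $(\log s)^{O(1)}$.
\end{lemma}

\begin{theorem}\label{thm:upper}
(i) For LTL formulae, $\Lambda(\phi_1)<\Lambda(\phi_2)$ can be decided in polynomial space, and also in time $2^{O(m)}$. For NBAs it can be decided in polynomial space. (ii) $\Pi(\phi_1)<\Pi(\phi_2)$ can be decided in polynomial space for GR(1) formulae and for NBAs, and in exponential space for LTL formulae.
\end{theorem}
\begin{proof}
(i) Apply Lemma~\ref{lem:sign} to the difference of the representations from Lemma~\ref{lem:tableau}, or from Lemma~\ref{lem:monoid} for NBAs. For the space bound, recompute each entry when it is needed.

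(ii) Suppose that $h$ is a morphism to a finite monoid $\mathcal M$ and that $A(L)=h^{-1}(K)$ for some $K\subseteq\mathcal M$. In the notation of Lemma~\ref{lem:monoid}, $\#A_n(L)=\mathbf eD^n\mathbf 1_K$. Since $A(L)$ is prefix-closed,
\[
uv^\omega\in\cl(L)\iff h(u)h(v)^t\in K\text{ for all }0\le t\le\#\mathcal M .
\]
So Lemma~\ref{lem:monoid} gives a representation of $N_{\cl(L)}$. Subtracting the representation of $N_L$ from (i) gives one of $N_{\cl(L)\setminus L}$. Lemma~\ref{lem:sign} then compares both components of $\Pi$. It remains to supply $h$ and $K$.

For an NBA, use the monoid of Lemma~\ref{lem:monoid}. Let $K$ contain the tables that record a path from an initial state to a state with nonempty language. Elements have polynomial length, and products and membership in $K$ take polynomial time. This gives polynomial space. An LTL formula has an equivalent NBA of size $2^{O(m)}$~\cite{VW94}, which gives exponential space.

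Write a GR(1) formula as $\phi^E\to\phi^S$. For nonempty $u$, let $h(u)$ consist of its first letter $\sigma$, its last letter $\tau$, and one flag for each side of the implication. The flag records whether two consecutive letters of $u$ violate the invariant of that side. These data compose under concatenation, and with an identity they form a monoid with $4r^2+1$ elements. To test whether $u\in A(L)$, replace a side by $\false$ if its flag is set or $\sigma$ violates its initial condition, and otherwise delete its initial condition. Then $u\in A(L)$ exactly when the resulting implication has a model beginning with $\tau$. The empty word is in $A(L)$ exactly when the original formula is satisfiable. These tests depend only on $h(u)$ and take polynomial space, as does the computation of every other entry. \qed
\end{proof}

These space bounds are optimal, and choosing another measure would not help.

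\begin{theorem}\label{thm:lower}
Let $d$ be a weakness measure. (i) If $d$ satisfies Axioms 1 and 3, deciding $d(\phi_1)<d(\phi_2)$ is PSPACE-hard, even for GR(1) conjunctions. (ii) If $d$ satisfies Axiom 2$'$(a), it is EXPSPACE-hard for LTL formulae.
\end{theorem}
\begin{proof}
(i) We have $d(\false)<d(\phi)$ exactly when $\phi$ is satisfiable. Satisfiability of GR(1) conjunctions is PSPACE-hard by the usual encoding of a polynomial-space machine (cf.~\cite{SC85}). A letter encodes a configuration, the initial condition fixes the first one, and the invariant expresses one step, with halting configurations repeated. One fairness condition demands an accepting state.

(ii) Deciding whether an LTL formula $\phi$ is a liveness formula, that is, whether $A(L(\phi))=\Sigma^*$, is EXPSPACE-complete~\cite{KV15}. Let $r=2^{\#\var}$, take a fresh variable $c$, and put
\[
\phi_1=\G c,\qquad
\phi_2=(\G c\land\phi)\lor\G\Bigl(\neg c\land\bigwedge_{p\in\var}\neg p\Bigr).
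\]
For $n\ge1$ their prefix counts are $r^n$ and $\#A_n(L(\phi))+1$. If $\phi$ is a liveness formula, the second count is $r^n+1$, so $d(\phi_1)<d(\phi_2)$. Otherwise some word, of length $t$ say, is not in $A(L(\phi))$. For large $n$ the second count is then at most $r^n-r^{n-t}+1<r^n$, so $d(\phi_2)<d(\phi_1)$. \qed
\end{proof}

\section{Evaluation}
\label{sec:eval}

We evaluate $\Lambda$ exactly on small examples; we report no implementation. For a GR(1) conjunction, let $M$ be the $r\times r$ zero-one matrix of the letter pairs allowed by the invariant, and let $\iota$ be the indicator row of the initial condition. For $J\subseteq\{1,\dots,\ell\}$, obtain $M_J$ by zeroing the rows of the letters that satisfy some $B_i$ with $i\in J$. Splitting on the first letter of $v$ and applying inclusion--exclusion gives
\[
N_{L(\phi)}(k,n)=\sum_J(-1)^{\#J}\sum_{\sigma\in\Sigma}(\iota M^k)_\sigma\,(M_J^n)_{\sigma,\sigma}.
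\]

\noindent\textbf{Strict implications missed by dimension.}
In each row of Table~\ref{tab:ties}, the two formulae have the same entropy, the same $d_1$ and the same $d_2$. The first row is the example used in~\cite{CAG18} to show that strong connectedness is needed. In the second row the Hausdorff measures also agree, both being $1$. The third row shows that $\Lambda$ ranks initial conditions.

\begin{table}[ht]
\centering
\caption{Pairs tied by entropy and both dimensions, and separated by $\Lambda$}
\label{tab:ties}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c|c|c|c|}
\hline
$\var$ & Stronger & $\Lambda$ & Weaker & $\Lambda$\\
\hline
$\{a\}$ & $\G a$ & $1$ & $\G(a\to\X a)$ & $k+2$\\
$\{a,b\}$ & $\G\F a\land\G\F b$ & $4^k(4^n-2\cdot2^n+1)$ & $\G\F a$ & $4^k(4^n-2^n)$\\
$\{a\}$ & $a$ & $\frac12\,2^{k+n}$ & $\true$ & $2^{k+n}$\\
\hline
\end{tabular}
\end{table}

\noindent\textbf{Recovering the dimension pair.}
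For the formulae of~\cite[Ex.~3]{CAG18} we obtain
\begin{align*}
\Lambda(\G(a\to\X b)\land\G\F a)&=\tfrac{10}{9}\,3^k3^n-3^k2^n,\\
\Lambda(\G(a\to\X b)\land\G\F b)&=\tfrac{10}{9}\,3^k3^n-\tfrac23\,3^k.
\end{align*}
The leading terms give $d_1=\log_43$. The subtracted terms have $\beta=2$ and $\beta=1$, which give the values $d_2=1/2$ and $d_2=0$ found there.

\medskip\noindent\textbf{Incomparable formulae.}
Over $\{a,b,c\}$, the formula $\G\F a$ has weakness $8^k(8^n-4^n)$. It is therefore weaker than $\G\F(b\land c)$, which has weakness $8^k(8^n-6^n)$. Incomparable formulae can still tie. Over $\{a\}$, the formula $\G(a\leftrightarrow\neg\X a)$ has lasso count $1+(-1)^n$, so its weakness is $1$, the same as that of $\G a$.

\section{Conclusion}
\label{sec:conclusion}

Hausdorff dimension gives the leading growth rate of an additive measure that detects every strict implication between LTL formulae. Comparison under this measure lies in the same complexity class as implication and needs no deterministic automaton. A second measure satisfies the three weakness axioms once their inconsistency is removed, and its complexity matches the lower bounds that the amended axioms impose.

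Our algorithms use matrices of at least exponential size, and their performance on synthesis benchmarks remains to be tested. It would be useful to know whether the first term in which two trends differ can be found efficiently with symbolic data structures.

\appendix
\section*{Appendix}

\section{Proof of Lemma~\ref{lem:tableau}}
\label{app:tableau}

We use the standard tableau~\cite{VW94}; compare the proof of~\cite[Thm.~4]{TZ14}. Rewrite $\F$ and $\G$ in terms of $\U$. A \emph{state} $q$ assigns truth values to the variables in $\var$ and to the subformulae of $\phi$, consistently with the Boolean connectives and constants. Its \emph{label} is the set of variables that it makes true. There is an edge $q\to q'$ if, for all subformulae of the indicated forms,
\[
q(\X\psi)=q'(\psi),\qquad
q(\psi\U\chi)=q(\chi)\lor\bigl(q(\psi)\land q'(\psi\U\chi)\bigr).
\]
Let $\mathcal U$ be the set of until subformulae. Let $\mathit{ok}(q)$ contain each $\psi\U\chi\in\mathcal U$ for which $q(\chi)$ is true or $q(\psi\U\chi)$ is false. An infinite path $q_1q_2\dots$ is \emph{fair} if every member of $\mathcal U$ lies in $\mathit{ok}(q_i)$ for infinitely many $i$.

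Every $\omega$-word $w$ labels exactly one fair path, namely the one in which $q_i$ lists the truth values on the suffix $w_iw_{i+1}\dots$. This is a fair path by the semantics of LTL. Uniqueness follows by induction on subformulae, and only the case $\psi\U\chi$ needs comment. If this formula holds at position $i$, the edge rule propagates the value true back to $q_i$ from the first position $j\ge i$ at which $\chi$ holds. Conversely, if $q_i(\psi\U\chi)$ is true, the edge rule keeps both $\psi$ and $\psi\U\chi$ true until $\chi$ becomes true, and fairness forces this to happen.

Let $w=uv^\omega$ with $|u|=k$ and $|v|=n$. The suffixes at positions $i$ and $i+n$ coincide for $i>k$, so the fair path of $w$ has the form
\[
q_1\dots q_k\,(q_{k+1}\dots q_{k+n})^\omega.
\]
Conversely, the label of a fair path of this form determines one pair $(u,v)$ with these lengths. Hence $N_{L(\phi)}(k,n)$ is the number of fair paths of this form in which $q_1(\phi)$ is true.

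Let $S$ be the adjacency matrix of the tableau, and let $\mathbf a$ indicate the states that make $\phi$ true. Then $(\mathbf aS^k)_q$ counts the choices of $q_1,\dots,q_{k+1}$ with $q_{k+1}=q$. Let $T$ be the adjacency matrix of the graph on triples $(q,q',I)$, with $I\subseteq\mathcal U$, whose edges are
\[
(q,q',I)\to(q,q'',I\cup\mathit{ok}(q'))\qquad\text{for each edge }q'\to q''.
\]
Let $C$ have entry $1$ in row $q$ and column $(q,q,\emptyset)$, and $0$ elsewhere. Let $\mathbf b$ indicate the triples $(q,q,\mathcal U)$. Then $(CT^n\mathbf b)_q$ counts the closed walks of length $n$ at $q$ whose infinite repetition is fair. Therefore $N_{L(\phi)}(k,n)=\mathbf aS^kCT^n\mathbf b$. All indices have $O(m)$ bits, and each entry is computable from its indices in polynomial time. \qed

\section{Proof of Lemma~\ref{lem:sign}}
\label{app:sign}

We use two published results. In both, polynomials have integer coefficients in binary, have a fixed number of variables, and are written densely.
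\begin{itemize}
\item Sums, iterated products and determinants of such polynomials can be computed in NC~\cite{BCP83}.
\item First-order sentences over the ordered field of reals, with a fixed number of variables, can be decided in NC~\cite{BKR86,Renegar92}.
\end{itemize}
We reduce the question to $s^2$ sentences with four variables each.

\medskip\noindent\textbf{Partial fractions.}
Extend $f$ to $n=0$ by its representation. Put $P(x)=\det(I-xS)$, $Q(y)=\det(I-yT)$ and
$R(x,y)=\mathbf a\operatorname{adj}(I-xS)\,C\operatorname{adj}(I-yT)\,\mathbf b$. Then
\[
\Gamma(x,y):=\sum_{k,n\ge0}f(k,n)x^ky^n
=\mathbf a(I-xS)^{-1}C(I-yT)^{-1}\mathbf b=\frac{R(x,y)}{P(x)Q(y)}.
\]
Expand the entries of the two inverses into partial fractions. This writes $\Gamma$ as
\[
\sum_{\alpha,\beta}\ \sum_{1\le i,j\le s}\frac{e_{\alpha,i,\beta,j}}{(1-\alpha x)^i(1-\beta y)^j}
\]
plus products of a function of $x$ and a function of $y$, at least one of which is a polynomial. These products contribute nothing when $k$ and $n$ are both large. A displayed term contributes
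\[
e_{\alpha,i,\beta,j}\binom{k+i-1}{i-1}\binom{n+j-1}{j-1}\alpha^k\beta^n
\]
to $f(k,n)$. Consider the nonzero coefficients $e_{\alpha,i,\beta,j}$ with $\alpha,\beta>0$. It follows that $\trend f>0$ exactly when there is such a coefficient and the one with lexicographically greatest $(\beta,j,\alpha,i)$ is positive.

\medskip\noindent\textbf{Signs of the coefficients.}
Let $\alpha,\beta>0$, $\xi=1/\alpha$ and $\eta=1/\beta$. In the Laurent expansion of $\Gamma(\xi-X,\eta-Y)$ at the origin, the coefficient of $X^{-i}Y^{-j}$ is $\xi^i\eta^je_{\alpha,i,\beta,j}$.

Write $P(\xi-X)=\sum_tP_t(\xi)X^t$, where the $P_t$ are integer polynomials. The number $\xi$ is a root of $P$ of multiplicity $\mu$ exactly when $P_t(\xi)=0$ for $t<\mu$ and $P_\mu(\xi)\ne0$. Define the polynomials
\[
W_\mu=-\sum_{t>\mu}P_t(\xi)X^{t-\mu},\qquad
\widetilde P_\mu=\sum_{t=0}^{s-1}W_\mu^{\,t}\,P_\mu(\xi)^{2s-1-t}
\]
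in $\xi$ and $X$. At a root of multiplicity $\mu$ we have $P(\xi-X)=X^\mu(P_\mu(\xi)-W_\mu)$. Since $X$ divides $W_\mu$, the geometric series gives
\[
\frac{P_\mu(\xi)^{2s}X^\mu}{P(\xi-X)}\equiv\widetilde P_\mu\pmod{X^s}.
\]
Define $Q_\nu$ and $\widetilde Q_\nu$ from $Q$, $\eta$ and $Y$ in the same way. For $1\le i\le\mu\le s$ and $1\le j\le\nu\le s$, let $E_{\mu,\nu,i,j}(\xi,\eta)$ be the coefficient of $X^{\mu-i}Y^{\nu-j}$ in
\[
R(\xi-X,\eta-Y)\,\widetilde P_\mu\,\widetilde Q_\nu .
\]
Suppose that $\xi$ and $\eta$ have multiplicities $\mu$ and $\nu$ in $P$ and $Q$. If $i>\mu$ or $j>\nu$, then $e_{\alpha,i,\beta,j}=0$. Otherwise $\mu-i$ and $\nu-j$ lie between $0$ and $s-1$, and so
\[
E_{\mu,\nu,i,j}(\xi,\eta)=P_\mu(\xi)^{2s}\,Q_\nu(\eta)^{2s}\,\xi^i\eta^j\,e_{\alpha,i,\beta,j}.
\]
Thus $E_{\mu,\nu,i,j}(\xi,\eta)$ has the sign of $e_{\alpha,i,\beta,j}$. All these polynomials have integer coefficients, have degree and bit length polynomial in $s$, and can be computed in NC.

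\medskip\noindent\textbf{The sentences.}
Let $\mathit{Pos}_{i,j}(\xi,\eta)$ be the quantifier-free formula stating that $\xi,\eta>0$ and that, for some $\mu\ge i$ and $\nu\ge j$, they have multiplicities $\mu$ and $\nu$ and satisfy $E_{\mu,\nu,i,j}(\xi,\eta)>0$. Define $\mathit{Nz}_{i,j}$ likewise, with $\ne0$ in place of the last $>0$. Then $\trend f>0$ exactly when, for some $1\le i,j\le s$, the following sentence is true:
\begin{multline*}
\exists\xi,\eta\ \forall\xi',\eta':\ \mathit{Pos}_{i,j}(\xi,\eta)\ \land\\
\bigwedge_{1\le i',j'\le s}\Bigl(\mathit{Nz}_{i',j'}(\xi',\eta')\to
(-\eta',j',-\xi',i')\le_{\mathrm{lex}}(-\eta,j,-\xi,i)\Bigr).
\end{multline*}
Each sentence has four variables and polynomial length. All of them can therefore be constructed and decided in NC. \qed

\end{document}
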